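# A VISCOSITY ALGORITHM WITH OPERATOR-VALUED RELAXATION FOR EQUILIBRIUM PROBLEM SYSTEMS AND NONEXPANSIVE SEMIGROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheraghi, Azhini and Sahebi proposed a viscosity algorithm for a common solution of a system of generalized equilibrium problems and the fixed point problem of a nonexpansive semigroup in Hilbert space. Its steps are relaxed by operators $\beta_nB$, but their hypotheses force $B$ to be a multiple of the identity. We remove this restriction. For vanishing $\beta_n$ and vanishing, nonsummable viscosity weights, we find necessary and sufficient conditions for strong convergence for all consistent data and all resolvent parameters and averaging times in an admissible class wider than theirs. For self-adjoint $B$, the condition on $\beta_n$ is that it splits into a part with negligible variation and a part with negligible squares, both measured against the viscosity weights. For general $B$, the squares of $\beta_n$ must be negligible. If these conditions fail, the iterates can be unbounded. We also correct the condition on the shrinkage parameter of the algorithm. Under a strong monotonicity assumption, we further identify the limit when the relaxation operators tend, with negligible variation, to a positive operator of norm less than one.

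*2020 Mathematics Subject Classification.* Primary: 47H09, 47J25; Secondary: 47H20, 47J20.

*Key words and phrases.* Generalized equilibrium problem, nonexpansive semigroup, viscosity approximation, variable metric, total variation, parametric resonance.

## 1. Introduction

The viscosity method of Moudafi [12] approximates in norm a distinguished fixed point of a nonexpansive mapping. Marino and Xu [11] added a strongly positive operator to it. The method has since been combined with resolvents of equilibrium problems [15, 18] and with means of nonexpansive semigroups [5, 9, 13].

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. A mapping $\psi$ is *$\bar\alpha$-inverse strongly monotone* if $\langle\psi x-\psi y,x-y\rangle\ge\bar\alpha\|\psi x-\psi y\|^2$ for all $x,y$, where $\bar\alpha>0$. A bounded linear operator $A$ is *strongly positive* with coefficient $\bar\delta>0$ if $\langle Ax,x\rangle\ge\bar\delta\|x\|^2$ for all $x$. For $F:C\times C\to\mathbb R$, the solution set of the generalized equilibrium problem is
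$$\mathrm{GEP}(F,\psi)=\{x\in C: F(x,y)+\langle\psi x,y-x\rangle\ge0\ \ \forall y\in C\}.$$
Our bifunctions satisfy the usual conditions:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

A *nonexpansive semigroup* on $C$ is a family $S=\{T(s):s\ge0\}$ of nonexpansive self-mappings of $C$ with $T(0)=I$, $T(s+t)=T(s)T(t)$ and continuous orbits. We write $\mathrm{Fix}(S)$ for its common fixed point set, and $M_sx=\frac1s\int_0^sT(t)x\,dt$.

Plubtieng and Punpaeng [13] studied the iteration
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+(1-\alpha_n-\beta_n)M_{s_n}x_n,$$
where $f$ is a contraction. Kang, Su and Zhang [9] inserted a strongly positive operator $A$. Cianciaruso, Marino and Muglia [5] and Sahebi and Razani [15] added equilibrium constraints. Cheraghi, Azhini and Sahebi [4] then considered
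$$\begin{cases}u_{n,i}=T^{F_i}_{r_{n,i}}(x_n-r_{n,i}\psi_ix_n),\qquad w_n=\frac1k\sum_{i=1}^ku_{n,i},\\[2pt] x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nBx_n+\big((1-\epsilon_n)I-\beta_nB-\alpha_nA\big)M_{s_n}w_n,\end{cases}\tag{1.1}$$
where $T_r^F$ is the resolvent of Lemma 2.1, under the conditions

- (C1) $0\le\epsilon_n\le\alpha_n$, $\alpha_n\to0$, $\beta_n\to0$, $\sum\alpha_n=\infty$;
- (C2) $s_n\to\infty$, $\sup_n|s_{n+1}-s_n|<\infty$;
- (C3) $r_{n+1,i}-r_{n,i}\to0$, $0<b<r_{n,i}<a<2\bar\alpha_i$.

Their Theorem 4.1 asserts strong convergence to the point $z$ of $\Gamma=\mathrm{Fix}(S)\cap\bigcap_i\mathrm{GEP}(F_i,\psi_i)\neq\emptyset$ determined by
$$\langle(A-\gamma f)z,y-z\rangle\ge0\qquad\forall y\in\Gamma.\tag{1.2}$$

The new ingredients of (1.1) are $B$ and $\epsilon_n$, and each needs attention. In [4], $B$ is self-adjoint and strongly positive with coefficient $\bar\beta=\|B\|$. The quadratic form of $B-\bar\beta I$ then vanishes, so $B=\bar\beta I$. Moreover, the assertion is false for $\epsilon_n=\alpha_n$ (Example 5.1).

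A non-scalar $B$ causes a real difficulty. The relaxed step is no longer a convex combination, and it can increase the distance to a solution. The closest technique we know is the variable metric method of Combettes and Vũ [7, 8], which controls the changes of the metric by a summable sequence. General viscosity theorems such as that of Aoyama and Kohsaka [1] require quasi-nonexpansiveness in one fixed norm. So does the recent theorem of Sulaver [17], which reaches the sharp threshold $\alpha_n/r_n^2\to0$ for the resolvent parameter.

In this paper we prove a strong convergence theorem for operator-valued relaxations whose variation need not be summable (Theorem 4.1). We then show that its hypotheses are exact for (1.1). Call a sequence *negligible* if its sums over long stretches of indices are small compared with those of $\alpha_n$ (Definition 2.5). Assume (C1), and replace (C2) and (C3) by the weaker conditions (D2) and (D3) of Section 3. By Theorem 4.3, (1.1) converges to $z$ for all data and all such $r_{n,i},s_n$ if and only if $\epsilon_n/\alpha_n\to0$ in a weighted mean and the following holds.

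| Class of $B$ | Condition on $\beta_n$ |
|---|---|
| positive multiples of $I$ | none |
| strongly positive, self-adjoint | $\lvert b_{n+1}-b_n\rvert+(\beta_n-b_n)^2$ is negligible for some $b_n\to0$ |
| strongly positive | $\beta_n^2$ is negligible |

The last two lines are the main contribution. Their necessity is proved in infinite dimensions, with resolvent parameters that may vanish at the rate allowed by (D3). For the narrower class (C2)–(C3) we give no characterization. We do show that even there $\beta_n\to0$ is insufficient for self-adjoint $B$, and that the exponent $2$ is sharp for general $B$.

The change of norm comes from [7, 8]. The subsequence argument in Theorem 4.1 follows [10, 17], and the condition $\alpha_n/r_{n,i}^2\to0$ is that of [17]. The counterexamples combine the classical idea of parametric resonance with the optimality conditions of total variation denoising [14].

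## 2. Preliminaries

**Lemma 2.1** ([3, 6]). *Let $F$ satisfy (A1)–(A4) and let $r>0$. For each $x\in H$ there is a unique $u=T_r^Fx\in C$ with $F(u,y)+\frac1r\langle y-u,u-x\rangle\ge0$ for all $y\in C$. The mapping $T_r^F$ is firmly nonexpansive.*

**Lemma 2.2** ([2]). *Let $T$ be a nonexpansive mapping from a closed convex subset of $H$ into $H$. Then $\mathrm{Fix}(T)$ is closed and convex. If $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

The next lemma is standard, and we include its proof.

**Lemma 2.3.** *Let $F$ satisfy (A1)–(A4), let $\psi:H\to H$ be $\bar\alpha$-inverse strongly monotone, and put $W_r=T_r^F(I-r\psi)$ for $0<r<2\bar\alpha$.*

(i) *$\mathrm{GEP}(F,\psi)=\mathrm{Fix}(W_r)$ is closed and convex. For $p$ in this set and $x\in H$,*
$$\|W_rx-p\|^2\le\|x-p\|^2-\Big(1-\frac r{2\bar\alpha}\Big)\|x-W_rx\|^2.$$

(ii) *If $x_n\rightharpoonup q$, $0<r_n<2\bar\alpha$ and $(x_n-W_{r_n}x_n)/r_n\to0$, then $q\in\mathrm{GEP}(F,\psi)$.*

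**Proof.** (i) The identity of the sets follows from Lemma 2.1, and $W_r$ is nonexpansive. Put $u=W_rx$ and $v=\psi x-\psi p$. Firm nonexpansiveness gives
$$\begin{aligned}\|u-p\|^2&\le\|x-p-rv\|^2-\|x-u-rv\|^2\\&\le\|x-p\|^2-\|x-u\|^2+2r\|x-u\|\|v\|-2r\bar\alpha\|v\|^2.\end{aligned}$$
Maximizing the right side over $\|v\|$ proves the inequality.

(ii) Put $u_n=W_{r_n}x_n$. Then $u_n-x_n\to0$ and $u_n\rightharpoonup q\in C$. Since $\psi$ is Lipschitz and monotone, (A2) gives, for $y\in C$,
$$F(y,u_n)\le\langle\psi x_n,y-u_n\rangle+o(1)\le\langle\psi y,y-u_n\rangle+o(1).$$
Hence $F(y,q)\le\langle\psi y,y-q\rangle$ by (A4). Apply this to $y_t=ty+(1-t)q$. By (A1) and (A4),
$$0\le tF(y_t,y)+(1-t)t\langle\psi y_t,y-q\rangle.$$
Divide by $t$, let $t\downarrow0$ and use (A3). □

The following is a variance form of the estimate of Shimizu and Takahashi [16].

**Lemma 2.4.** *Let $w\in C$, $s>0$, $m=M_sw$ and $V=\frac1s\int_0^s\|T(t)w-m\|^2dt$. For $p\in\mathrm{Fix}(S)$, $h\ge0$ and $s'>0$,*
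$$\|m-p\|^2+V\le\|w-p\|^2,$$
$$\|T(h)m-m\|\le3\Big(1+\frac{2h}s\Big)\sqrt V,\qquad\|M_{s'}m-m\|\le3\Big(1+\frac{s'}s\Big)\sqrt V.$$

**Proof.** The left side of the first inequality equals $\frac1s\int_0^s\|T(t)w-p\|^2dt$. For $h,t\in[0,s/2]$,
$$\|T(h)m-m\|\le\|m-T(t)w\|+\|T(t+h)w-m\|.$$
Averaging over $t$ and using the Cauchy–Schwarz inequality gives $\|T(h)m-m\|\le2\sqrt{2V}\le3\sqrt V$. A general $h$ is a sum of at most $1+2h/s$ numbers from $[0,s/2]$, and $h\mapsto\|T(h)m-m\|$ is subadditive. This proves the second inequality, and averaging it over $h\in[0,s']$ proves the third. □

From now on $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\tau_n=\sum_{j<n}\alpha_j$.

**Definition 2.5.** A nonnegative sequence $\{\nu_n\}$ is *negligible* if for each $\eta>0$ there is $M$ such that
$$\sum_{n=m}^{l-1}\nu_n\le\eta(\tau_l-\tau_m)+M\qquad\text{for all }m<l.$$
It is *null in the mean* if $\sum_{n:\,t\le\tau_n<t+1}\nu_n\to0$ as $t\to\infty$.

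Both classes are closed under sums and positive multiples, and are unaffected by finitely many terms. Summable sequences and sequences of order $o(\alpha_n)$ are null in the mean. Sequences that are null in the mean are negligible. If $\{\nu_n\}$ is not negligible, there is $\eta>0$ such that
$$\sup_{N\le m<l}\Big(\sum_{n=m}^{l-1}\nu_n-\eta(\tau_l-\tau_m)\Big)=\infty\qquad\text{for every }N.\tag{2.1}$$

**Lemma 2.6.** *Let $a_n,\delta_n\ge0$ and $\lambda>0$, let $\{\nu_n\}$ be negligible, and suppose that for all large $n$*
$$a_{n+1}\le(1-\lambda\alpha_n+\nu_n)a_n+\delta_n.$$
*If $\delta_n=O(\alpha_n)$, then $\{a_n\}$ is bounded. If $\{\delta_n\}$ is null in the mean, then $a_n\to0$.*

**Proof.** Take $M$ for $\eta=\lambda/2$ and use $1+t\le e^t$. For large $N$ and $n>N$,
$$a_n\le e^M\Big(e^{-\lambda(\tau_n-\tau_N)/2}a_N+\sum_{m=N}^{n-1}e^{-\lambda(\tau_n-\tau_{m+1})/2}\delta_m\Big).$$
Group the indices $m$ according to the unit interval $(i,i+1]$ that contains $\tau_n-\tau_m$. This gives
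$$\limsup_na_n\le c\sup_{t\ge\tau_N}\sum_{m:\,t\le\tau_m<t+1}\delta_m,$$
with $c$ independent of $N$. Both claims follow. □

**Lemma 2.7.** *Let $0\le\beta_n\to0$. Divide the indices into consecutive finite blocks, on each of which $\sum\alpha_n\ge1$. There are $b_n\to0$ and $q_n\in[-1,1]$ such that*

(i) *$\beta_n-b_n=q_n-q_{n+1}$ for all $n$;*

(ii) *$q_{n+1}(b_{n+1}-b_n)=|b_{n+1}-b_n|$ whenever $n$ and $n+1$ lie in the same block;*

(iii) *$q_n=0$ at the first index of each block.*

**Proof.** On each block $\mathcal I$, let $(b_n)_{n\in\mathcal I}$ minimize the strictly convex coercive function
$$\sum_{n,\,n+1\in\mathcal I}|b_{n+1}-b_n|+\frac12\sum_{n\in\mathcal I}(\beta_n-b_n)^2.$$
Truncation to $[0,\max_{\mathcal I}\beta_n]$ does not increase this function, so the minimizer takes values in that interval. Hence $b_n\to0$. With the convention (iii), statements (i) and (ii) say that zero belongs to the subdifferential at the minimizer. □

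## 3. Viscosity iterative algorithm

For $i=1,\dots,k$, let $F_i$ satisfy (A1)–(A4) and let $\psi_i:H\to H$ be $\bar\alpha_i$-inverse strongly monotone. Let $S$ be a nonexpansive semigroup on $C$, and assume that
$$\Gamma=\mathrm{Fix}(S)\cap\bigcap_{i=1}^k\mathrm{GEP}(F_i,\psi_i)\ne\emptyset.$$
Let $A,f:H\to H$ be Lipschitz, let $\gamma>0$, and put $G=A-\gamma f$.

We define $f$ and $\psi_i$ on $H$ because the iterates may leave $C$. This loses nothing. If they are given only on $C$, extend them by $fP_C$ and $\big(I-(I-2\bar\alpha_i\psi_i)P_C\big)/(2\bar\alpha_i)$, where $P_C$ is the metric projection. These extensions have the same constants.

**Algorithm 3.1.** *Given mappings $B_n:H\to H$ and $x_0\in H$, let*
$$\begin{cases}u_{n,i}=T^{F_i}_{r_{n,i}}(x_n-r_{n,i}\psi_ix_n),\qquad w_n=\frac1k\sum_{i=1}^ku_{n,i},\qquad t_n=M_{s_n}w_n,\\[2pt] x_{n+1}=t_n+B_nx_n-B_nt_n-\alpha_n\big(At_n-\gamma f(x_n)\big)-\epsilon_nt_n.\end{cases}\tag{3.1}$$

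For $B_n=\beta_nB$ this is (1.1). We use the following conditions.

- (D1) $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0\le\epsilon_n\le\alpha_n$.
- (D2) $s_n>0$, $\alpha_n/s_n^2\to0$ and $\sup_ns_{n+1}/s_n<\infty$.
- (D3) $r_{n,i}>0$, $\alpha_n/r_{n,i}^2\to0$ and $\sup_nr_{n,i}<2\bar\alpha_i$ for each $i$.
- (D4) $\{\epsilon_n\}$ is null in the mean.
- (D5) For all large $n$, $B_n=\sigma_nI+(1-\sigma_n)L_n+E_n$, where:
  - $0\le\sigma_n\le\bar\sigma<1$;
  - the $L_n$ are bounded self-adjoint operators converging in norm to an operator $L\ge0$ with $\|L\|<1$, and $L_{n+1}\le L_n+\omega_nI$ with $\omega_n\ge0$;
  - $E_n$ is $e_n$-Lipschitz, possibly nonlinear, with $e_n\to0$;
  - $\nu_n=\omega_n+e_n^2$ is negligible.
- (D6) With $U=(I-L)^{-1}$, the mapping $UG$ is $\mu$-strongly monotone for some $\mu>0$.

Assume (D1)–(D6) for the rest of this section. Since $\Gamma$ is closed and convex and $UG$ is Lipschitz and strongly monotone, there is a unique $z\in\Gamma$ with
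$$\langle UGz,y-z\rangle\ge0\qquad\forall y\in\Gamma.\tag{3.2}$$

All estimates below are for large $n$, and $c$ denotes positive constants independent of $n$. Put
$$y_n=x_n-z,\qquad d_n=x_n-t_n,\qquad R_n=1+\|y_n\|^2,$$
$$D_n^0=\|y_n\|^2-\|t_n-z\|^2,\qquad D_n=D_n^0+\sigma_n\|d_n\|^2+\langle Ld_n,d_n\rangle.$$
Let $V_n$ be the quantity $V$ of Lemma 2.4 for $w_n$ and $s_n$. Lemmas 2.3 and 2.4 and the convexity of $\|\cdot\|^2$ give $D_n^0\ge0$ and
$$\sum_{i=1}^k\|x_n-u_{n,i}\|^2+V_n\le cD_n^0\le cD_n.\tag{3.3}$$
In particular $\|t_n-z\|\le\|y_n\|$ and $\|d_n\|\le2\|y_n\|$. The iteration can be written as
$$x_{n+1}=x_n-(1-\sigma_n)(I-L_n)d_n+h_n,\qquad h_n=-\alpha_nGx_n-\epsilon_nt_n+h_n',\tag{3.4}$$
where $h_n'=E_nx_n-E_nt_n+\alpha_n(Ax_n-At_n)$. Thus
$$\|h_n'\|\le(e_n+c\alpha_n)\|d_n\|,\qquad\|h_n\|\le o(1)\|d_n\|+c\alpha_n\sqrt{R_n}.\tag{3.5}$$

We first bound the residual $d_n$ by the descent in two consecutive steps.

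**Lemma 3.2.** *There is $c_1>0$ such that, with*
$$\pi_{n+1}=c_1D_n+\tfrac12\|d_n\|^2+c_1\alpha_n^2R_n,$$
*we have $\|d_n\|^2\le c_1D_n+\pi_n$ for all large $n$.*

**Proof.** Since $M_{s_{n+1}}$ is nonexpansive on $C$,
$$\begin{aligned}\|d_{n+1}\|&\le\|x_{n+1}-t_n\|+\|t_n-M_{s_{n+1}}t_n\|+\|t_n-w_{n+1}\|\\&\le2\|x_{n+1}-t_n\|+\|t_n-M_{s_{n+1}}t_n\|+\|x_{n+1}-w_{n+1}\|.\end{aligned}$$
By Lemma 2.4, (D2) and (3.3), the last two terms are at most $c\sqrt{D_n}$ and $c\sqrt{D_{n+1}}$. Next,
$$x_{n+1}-t_n=\sigma_nd_n+(1-\sigma_n)L_nd_n+h_n.$$
We have $\sigma_n^2\|d_n\|^2\le D_n$ and $\|Ld_n\|^2\le\langle Ld_n,d_n\rangle\le D_n$. Hence (3.5) gives
$$\|x_{n+1}-t_n\|\le2\sqrt{D_n}+o(1)\|d_n\|+c\alpha_n\sqrt{R_n}.$$
Squaring the resulting bound for $\|d_{n+1}\|$ proves the lemma. □

**Lemma 3.3.** *Put $g_n=-2\langle UGz,y_n\rangle$. There are $\lambda>0$, numbers $Z_n$ with $\|y_n\|^2\le cZ_n$, and a negligible sequence $\{\nu_n'\}$ such that*
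$$Z_{n+1}\le(1-2\lambda\alpha_n+\nu_n')Z_n+\alpha_ng_n-\lambda(D_n+\pi_n)+c\epsilon_n+o(\alpha_n).\tag{3.6}$$

**Proof.** Put $U_n=(I-L_n)^{-1}$ and $a_n=\langle U_ny_n,y_n\rangle$. Then $U_n\to U$ in norm and $c^{-1}I\le U_n\le cI$. Let $v_n=y_n-(1-\sigma_n)(I-L_n)d_n$. Using $2\langle d_n,y_n\rangle=D_n^0+\|d_n\|^2$, we obtain
$$\begin{aligned}\langle U_nv_n,v_n\rangle&=a_n-(1-\sigma_n)D_n^0-\sigma_n(1-\sigma_n)\|d_n\|^2-(1-\sigma_n)^2\langle L_nd_n,d_n\rangle\\&\le a_n-c_0D_n+o(1)\|d_n\|^2,\end{aligned}$$
where $c_0=(1-\bar\sigma)^2$. By (3.4),
$$\langle U_ny_{n+1},y_{n+1}\rangle=\langle U_nv_n,v_n\rangle+2\langle U_ny_n,h_n\rangle-2(1-\sigma_n)\langle d_n,h_n\rangle+\langle U_nh_n,h_n\rangle.$$

Fix $\zeta=c_0/(14c_1)$. By (3.5), (D6) and Young's inequality,
$$\begin{aligned}-2\alpha_n\langle U_ny_n,Gx_n\rangle&\le-2\mu\alpha_n\|y_n\|^2+\alpha_ng_n+o(\alpha_n)R_n,\\-2\epsilon_n\langle U_ny_n,t_n\rangle&\le c\epsilon_nR_n,\\2\langle U_ny_n,h_n'\rangle&\le\tfrac\zeta3\|d_n\|^2+c(e_n^2+\alpha_n^2)\|y_n\|^2,\\2\|d_n\|\|h_n\|+\langle U_nh_n,h_n\rangle&\le\tfrac\zeta3\|d_n\|^2+c\alpha_n^2R_n.\end{aligned}$$

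We may replace $\omega_n$ by $\min\{\omega_n,\|L_{n+1}-L_n\|\}$, so that $\omega_n\to0$. Then $I-L_{n+1}\ge(1-c\omega_n)(I-L_n)$, and so $U_{n+1}\le U_n+c\omega_nI$. Also $\|y_{n+1}\|^2\le c\|y_n\|^2+c\alpha_n^2$. Altogether,
$$\begin{aligned}a_{n+1}\le{}&a_n-c_0D_n+\zeta\|d_n\|^2-2\mu\alpha_n\|y_n\|^2+c\nu_n\|y_n\|^2\\&+\alpha_ng_n+\big(c\epsilon_n+o(\alpha_n)\big)R_n.\end{aligned}$$

Lemma 3.2 gives $\|d_n\|^2\le c_1D_n+\pi_n$, and therefore
$$\pi_{n+1}\le\tfrac32c_1D_n+\tfrac12\pi_n+c_1\alpha_n^2R_n.$$
Put $Z_n=a_n+4\zeta\pi_n$. Since $7\zeta c_1=c_0/2$,
$$\begin{aligned}Z_{n+1}\le{}&Z_n-\tfrac{c_0}2D_n-\zeta\pi_n-2\mu\alpha_n\|y_n\|^2+c\nu_n\|y_n\|^2\\&+\alpha_ng_n+\big(c\epsilon_n+o(\alpha_n)\big)R_n.\end{aligned}$$
For a small $\lambda>0$ and all large $n$, we have $2\mu\alpha_n\|y_n\|^2+\frac\zeta2\pi_n\ge2\lambda\alpha_nZ_n$. Moreover $\|y_n\|^2\le cZ_n$. Decreasing $\lambda$ if necessary, we obtain (3.6) with $\nu_n'=c(\nu_n+\epsilon_n)+o(\alpha_n)$. This sequence is negligible by (D4) and (D5). □

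**Lemma 3.4.** *The sequence $\{x_n\}$ is bounded.*

**Proof.** We have $g_n\le c\sqrt{Z_n}\le\lambda Z_n+c$. Thus (3.6) yields $Z_{n+1}\le(1-\lambda\alpha_n+\nu_n')Z_n+c\alpha_n$, and Lemma 2.6 applies. □

## 4. Main results

**Theorem 4.1.** *In the setting of Section 3, suppose that (D1)–(D6) hold. Then the sequence generated by Algorithm 3.1 converges strongly to the unique $z\in\Gamma$ such that*
$$\big\langle(I-L)^{-1}(A-\gamma f)z,\,y-z\big\rangle\ge0\qquad\forall y\in\Gamma.$$

**Proof.** We claim that
$$\limsup_{n\to\infty}\Big(g_n-\frac{\lambda(D_n+\pi_n)}{\alpha_n}\Big)\le0.\tag{4.1}$$
Suppose instead that the expression exceeds some $\eta>0$ along a subsequence. By Lemma 3.4, $\{g_n\}$ is bounded, and we may assume that $x_n\rightharpoonup q$ along this subsequence. Along it we also have $g_n>\eta$ and $D_n+\pi_n=O(\alpha_n)$.

By (3.3) and (D3), $(x_n-u_{n,i})/r_{n,i}\to0$ along the subsequence. Lemma 2.3 gives $q\in\mathrm{GEP}(F_i,\psi_i)$ for every $i$. By Lemma 3.2, $d_n\to0$ along the subsequence, so $t_n\rightharpoonup q$. For each $h\ge0$, Lemma 2.4, (3.3) and (D2) give
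$$\|T(h)t_n-t_n\|\le c\Big(1+\frac{2h}{s_n}\Big)\sqrt{\alpha_n}\to0.$$
Thus $q\in\mathrm{Fix}(S)$ by Lemma 2.2, and so $q\in\Gamma$. By (3.2), $g_n\to-2\langle UGz,q-z\rangle\le0$ along the subsequence. This contradiction proves (4.1).

Now (3.6) becomes
$$Z_{n+1}\le(1-2\lambda\alpha_n+\nu_n')Z_n+c\epsilon_n+o(\alpha_n).$$
By (D4) and Lemma 2.6, $Z_n\to0$. Hence $x_n\to z$. □

We return to (1.1). Fix $\{\alpha_n\}$ and $\{\epsilon_n\}$ satisfying (D1), and $\beta_n\in[0,1)$ with $\beta_n\to0$. Consider the conditions

- (V) there is a real sequence $b_n\to0$ such that $|b_{n+1}-b_n|+(\beta_n-b_n)^2$ is negligible;
- (Q) $\{\beta_n^2\}$ is negligible.

To prove that they are necessary, we first study a planar iteration. Let $J$ be the rotation of $\mathbb R^2$ through $\pi/2$. For $\theta\in\mathbb R$ put
$$\rho_{n,1}(\theta)=\sqrt{\alpha_n}+2\max\{-\theta,0\},\qquad\rho_{n,2}(\theta)=\sqrt{\alpha_n}+2\max\{\theta,0\},$$
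$$W_n(\theta)=\tfrac12\big(I+\rho_{n,1}(\theta)J\big)^{-1}+\tfrac12\big(I-\rho_{n,2}(\theta)J\big)^{-1}.$$
For a $2\times2$ matrix $B_0$, put
$$\Phi_n(\theta)=(1-\alpha_n-\epsilon_n)W_n(\theta)+\beta_nB_0\big(I-W_n(\theta)\big).$$

**Lemma 4.2.** *Suppose either that (Q) fails and $B_0=\kappa(I+J)$, or that (V) fails and $B_0=\kappa\,\mathrm{diag}(3,1)$. If $\kappa$ is large enough, there is a sequence $\theta_n\to0$ such that*
$$\sup_{N\le m<l}\|\Phi_{l-1}(\theta_{l-1})\cdots\Phi_m(\theta_m)\|=\infty\qquad\text{for every }N.$$

**Proof.** In this proof, $c$ and the constants in $O(\cdot)$ are absolute. In particular they do not depend on $\kappa$. The estimates hold for $n$ large depending on $\kappa$, and $o(1)$ refers to $n\to\infty$ with $\kappa$ fixed.

Since $\|(I+\rho J)^{-1}-I+\rho J\|\le\rho^2$, we have $W_n(\theta)=I+\theta J+O(\theta^2+\alpha_n)$. Consequently
$$\Phi_n(\theta)=I+\theta(I-\beta_nB_0)J+O(\theta^2+\alpha_n).\tag{4.2}$$

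*Case 1: (Q) fails.* Take $\theta_n=\beta_n$. For every unit vector $\xi$,
$$\langle\Phi_n(\theta_n)\xi,\xi\rangle=1+\kappa\beta_n^2+O(\beta_n^2+\alpha_n).$$
Hence $\log\|\Phi_n(\theta_n)\xi\|\ge(\kappa-c)\beta_n^2-c\alpha_n$. Take $\eta$ from (2.1) for $\nu_n=\beta_n^2$, and choose $\kappa$ with $\kappa-c\ge\max\{1,c/\eta\}$. Summation over $m\le n<l$ proves the claim.

*Case 2: (V) fails.* Take $b_n$ and $q_n$ from Lemma 2.7, and put $\Delta_n=\beta_n-b_n$. Then
$$\nu_n=|b_{n+1}-b_n|+\Delta_n^2$$
is not negligible. Define
$$\varphi_n=\frac\pi4-\frac\pi8q_n,\qquad\xi_n=(\cos\varphi_n,\sin\varphi_n).$$
Then $\varphi_{n+1}-\varphi_n=\frac\pi8\Delta_n$, and
$$\langle B_0J\xi_n,\xi_n\rangle=-\kappa\sin2\varphi_n\le-\frac\kappa{\sqrt2},\qquad\langle B_0\xi_n,\xi_n\rangle=2\kappa+\kappa\sin\frac{\pi q_n}4.\tag{4.3}$$

We choose $\theta_n$ so that the iteration follows the directions $\xi_n$. By (4.2), for $\theta=o(1)$ the oriented angle from $\xi_n$ to $\Phi_n(\theta)\xi_n$ equals $\theta(1+o(1))+O(\alpha_n)$. It is continuous in $\theta$. For a suitable absolute $c$, it is at least $|\Delta_n|/2$ at $\theta=|\Delta_n|+c\alpha_n$, and at most $-|\Delta_n|/2$ at $\theta=-|\Delta_n|-c\alpha_n$. Since $\pi/8<1/2$, the intermediate value theorem gives
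$$\theta_n=\frac\pi8\Delta_n(1+o(1))+O(\alpha_n)\tag{4.4}$$
such that $\Phi_n(\theta_n)\xi_n$ is a positive multiple of $\xi_{n+1}$. Write $\Phi_n=\Phi_n(\theta_n)$.

Let $U_n=(I-b_nB_0)^{-1}=I+o(1)$. Since $U_n(I-\beta_nB_0)=I-\Delta_nU_nB_0$ and $\langle J\xi_n,\xi_n\rangle=0$, (4.2) gives
$$\langle U_n\Phi_n\xi_n,\Phi_n\xi_n\rangle=\langle U_n\xi_n,\xi_n\rangle-2\theta_n\Delta_n\langle U_nB_0J\xi_n,\xi_n\rangle+O(\Delta_n^2+\alpha_n).$$
By (4.3), (4.4) and $\pi/(4\sqrt2)>1/2$,
$$\log\frac{\langle U_n\Phi_n\xi_n,\Phi_n\xi_n\rangle}{\langle U_n\xi_n,\xi_n\rangle}\ge\Big(\frac\kappa2-c\Big)\Delta_n^2-c\alpha_n.\tag{4.5}$$

For a unit vector $\xi$, the derivative of $b\mapsto\log\langle(I-bB_0)^{-1}\xi,\xi\rangle$ tends to $\langle B_0\xi,\xi\rangle$ as $b\to0$, uniformly in $\xi$. Hence (4.3) yields
$$\log\frac{\langle U_{n+1}\xi_{n+1},\xi_{n+1}\rangle}{\langle U_n\xi_{n+1},\xi_{n+1}\rangle}=(b_{n+1}-b_n)\Big(2\kappa+\kappa\sin\frac{\pi q_{n+1}}4+o(1)\Big).\tag{4.6}$$
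If $n$ and $n+1$ lie in the same block, Lemma 2.7(ii) shows that (4.6) is at least
$$2\kappa(b_{n+1}-b_n)+\frac\kappa2|b_{n+1}-b_n|.$$
If $n+1$ starts a block, this lower bound holds after subtracting $1$, because $b_n\to0$. At most $\tau_l-\tau_m+1$ blocks start in $(m,l]$.

Add (4.5) and (4.6) over $m\le n<l$. The terms $2\kappa(b_{n+1}-b_n)$ telescope, and the $U_n$ are close to $I$. For large $m$ we obtain
$$2\log\|\Phi_{l-1}\cdots\Phi_m\xi_m\|\ge\Big(\frac\kappa2-c\Big)\sum_{n=m}^{l-1}\nu_n-(c+1)(\tau_l-\tau_m)-3.$$
Take $\eta$ from (2.1), and choose $\kappa$ with $\kappa/2-c\ge\max\{1,(c+1)/\eta\}$. The claim follows. □

By *standard data* we mean $H,C,k,F_i,\psi_i,S$ as in Section 3, with $\Gamma\ne\emptyset$, together with:

- an $\alpha$-contraction $f$;
- a strongly positive bounded linear operator $A$ with coefficient $\bar\delta$;
- a number $0<\gamma<\bar\delta/\alpha$.

Then $A-\gamma f$ is $(\bar\delta-\gamma\alpha)$-strongly monotone, so (1.2) has a unique solution $z$. We say that $(\alpha_n,\beta_n,\epsilon_n)$ is *universal* for a class of operators if (1.1) converges strongly to $z$ for all standard data, every $B$ in the class, every $x_0$, and all $s_n,r_{n,i}$ satisfying (D2) and (D3).

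**Theorem 4.3.** *Let (D1) hold, and let $\beta_n\in[0,1)$ with $\beta_n\to0$. Then $(\alpha_n,\beta_n,\epsilon_n)$ is universal*

(a) *for the positive multiples of $I$ if and only if (D4) holds;*

(b) *for the strongly positive self-adjoint operators if and only if (D4) and (V) hold;*

(c) *for all strongly positive bounded linear operators if and only if (D4) and (Q) hold.*

*If (V) fails in (b), or (Q) fails in (c), the data and the parameters $s_n,r_{n,i}$ can be chosen so that $\{x_n\}$ is unbounded.*

**Proof.** *Sufficiency.* Apply Theorem 4.1 with $L=0$ and the following decompositions of $\beta_nB$.

- In (a), where $B=\bar\beta I$, take $\sigma_n=\beta_n\bar\beta$ and $L_n=E_n=0$.
- In (b), take $\sigma_n=0$, $L_n=b_nB$ and $E_n=(\beta_n-b_n)B$.
- In (c), take $\sigma_n=0$, $L_n=0$ and $E_n=\beta_nB$.

*Necessity of (D4).* Let $H=C=\mathbb R$, $F_i=0$, $\psi_i=0$, $T(s)=A=B=I$, $\gamma=1$, $f\equiv1$, $r_{n,i}=1$ and $s_n=n+1$. Then $z=1$ and
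$$x_{n+1}-x_n=\alpha_n(1-x_n)-\epsilon_nx_n.\tag{4.7}$$
If $x_n\to1$, summing (4.7) over $t\le\tau_n<t+1$ gives (D4).

*Necessity of (V) and (Q).* Take $B_0$ and $\{\theta_n\}$ from Lemma 4.2. Let $H=C$ be the Hilbert sum of planes $H_j=\mathbb R^2$, $j\ge1$, and put
$$K=\bigoplus_j\frac1jJ,\qquad B=\bigoplus_jB_0.$$
Then $B$ is strongly positive, and it is self-adjoint when $B_0=\kappa\,\mathrm{diag}(3,1)$. Take $k=2$ and
$$F_1(x,y)=\langle Kx,y-x\rangle,\qquad F_2=-F_1,\qquad\psi_i=0,\qquad\bar\alpha_i=1.$$
Take also $T(s)=A=I$, $\gamma=1$, $s_n=n+1$, $x_0=0$ and $f\equiv u$, where $u=(u_j)\in H$ will be chosen last. These are standard data with $\Gamma=\{0\}$. The two resolvents are $(I+rK)^{-1}$ and $(I-rK)^{-1}$.

The component of $x_n$ in $H_j$ equals $X_nu_j$, where the matrices $X_n$ depend on $j$ but not on $u$. They satisfy $X_0=0$ and
$$X_{n+1}=\big[(1-\alpha_n-\epsilon_n)W+\beta_nB_0(I-W)\big]X_n+\alpha_nI,\tag{4.8}$$
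with
$$W=\tfrac12\Big(I+\frac{r_{n,1}}jJ\Big)^{-1}+\tfrac12\Big(I-\frac{r_{n,2}}jJ\Big)^{-1}.$$

We define $r_{n,i}$ in stages $N_j\le n<N_{j+1}$, with $N_1=0$. Stage $j$ will make the matrix $X_n$ of the plane $H_j$ large. Suppose that $r_{n,i}$ is defined for $n<N_j$, and consider two continuations:
$$\text{(I)}\quad r_{n,1}=r_{n,2}=\min\{1,j\sqrt{\alpha_n}\},\qquad\qquad\text{(II)}\quad r_{n,1}=r_{n,2}=1.$$

In both cases $W=(1-\zeta_n)I$ with $\zeta_n=r_{n,1}^2/(j^2+r_{n,1}^2)$. The bracket in (4.8) then equals $(1-\chi_n)I+\beta_n\zeta_nB_0$, where
$$\chi_n=1-(1-\alpha_n-\epsilon_n)(1-\zeta_n).$$
For large $n$ we have $\max\{\alpha_n,\zeta_n\}\le\chi_n<1$. Let $\{p_n\}$ be a real solution of $p_{n+1}=(1-\chi_n)p_n+\alpha_n$. It is bounded, and
$$\|X_{n+1}-p_{n+1}I\|\le(1-\chi_n/2)\|X_n-p_nI\|+o(\chi_n)$$
for large $n$. Since $\sum\chi_n=\infty$, it follows that $X_n-p_nI\to0$ (see [19]).

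Under (I), $\chi_n\le3\alpha_n$ for large $n$, so $\liminf p_n\ge1/3$. Under (II), $\chi_n\ge1/(1+j^2)$ for large $n$, so $p_n\to0$. Therefore, for all large $m$, the matrix $X_m^{\rm I}-X_m^{\rm II}$ is invertible and its inverse has norm at most $4$.

By Lemma 4.2 we can choose such an $m>N_j$, and $l>m$, so that $j\rho_{n,i}(\theta_n)\le1$ for all $n\ge m$ and
$$\Psi=\Phi_{l-1}(\theta_{l-1})\cdots\Phi_m(\theta_m)\quad\text{satisfies}\quad\|\Psi\|\ge8\cdot4^j.$$
On $m\le n<l$, replace both continuations by $r_{n,i}=j\rho_{n,i}(\theta_n)$. The bracket in (4.8) is then $\Phi_n(\theta_n)$, so
$$\|X_l^{\rm I}-X_l^{\rm II}\|=\|\Psi(X_m^{\rm I}-X_m^{\rm II})\|\ge2\cdot4^j.$$
One of the two choices therefore has $\|X_l\|\ge4^j$. Keep that choice and put $N_{j+1}=l$. Choose $u_j$ with $\|u_j\|=2^{-j}$ and $\|X_lu_j\|\ge2^j$.

In stage $j$ we have $\min\{1,j\sqrt{\alpha_n}\}\le r_{n,i}\le1$. Hence $\alpha_n/r_{n,i}^2\le\max\{\alpha_n,j^{-2}\}$, and (D3) holds. Finally, $u\in H$ and $\|x_{N_{j+1}}\|\ge2^j$ for every $j$. □

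**Remark 4.4.**

(i) Conditions (C2) and (C3) imply (D2) and (D3). Thus Theorem 4.3(a) contains Theorem 4.1 of [4], once the necessary condition (D4) is added. It does not need $s_n\to\infty$, $r_{n+1,i}-r_{n,i}\to0$, a positive lower bound on $r_{n,i}$, or $\|A\|\le1$.

(ii) The proof of sufficiency in (b) covers every bounded self-adjoint $B$. That in (c) covers every bounded linear $B$.

(iii) Condition (V) holds if $\{\beta_n\}$ is monotone, if $|\beta_{n+1}-\beta_n|=o(\alpha_n)$, or if $\beta_n^2=o(\alpha_n)$. It also holds for sums of such sequences tending to zero. The proof shows that (V) can be tested on the single sequence $\{b_n\}$ of Lemma 2.7.

(iv) The bound on $s_{n+1}/s_n$ is used only in Lemma 3.2. It can be dropped from Theorem 4.1 if $\liminf\sigma_n>0$ or if $L$ is strongly positive, since then $\|d_n\|^2\le cD_n$.

## 5. Examples

**Example 5.1.** In (4.7), take $\alpha_n=\epsilon_n=1/(n+3)$ and $\beta_n=0$, and regard $f\equiv1$ as a $\frac12$-contraction. All hypotheses of [4, Theorem 4.1] hold and $z=1$. However,
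$$x_{n+1}-\tfrac12=(1-2\alpha_n)\big(x_n-\tfrac12\big),$$
so $x_n\to\frac12$.

**Example 5.2.** Let $\alpha_n=(n+2)^{-a}$ with $0<a\le1$, let $\epsilon_n=0$, and let $p>0$. Theorem 4.3 gives the following ranges of universality.

| $\beta_n$ | scalar $B$ | self-adjoint $B$ | general $B$ |
|---|---|---|---|
| $(n+2)^{-p}$ | all $p$ | all $p$ | $2p>a$ |
| $\frac{1+(-1)^n}2(n+2)^{-p}$ | all $p$ | $2p>a$ | $2p>a$ |

Only the middle entry of the second row needs comment. For any $\{b_n\}$,
$$(\beta_{n+1}-\beta_n)^2\le3\big((b_{n+1}-b_n)^2+(\beta_n-b_n)^2+(\beta_{n+1}-b_{n+1})^2\big).$$
So (V) forces $(\beta_{n+1}-\beta_n)^2$ to be negligible, and here this requires $2p>a$.

The next two examples satisfy the original conditions (C1)–(C3). In both, $H=C=\bigoplus_jH_j$ and $B=\bigoplus_jB_0$ as above, and
$$k=1,\qquad F_1(x,y)=-\langle Kx,y-x\rangle,\qquad K=\bigoplus_j\vartheta_jJ,\qquad0<\vartheta_j\le1,\quad\vartheta_j\to0.$$
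We take $\psi_1=0$, $T(s)=A=I$, $f=0$, $\epsilon_n=0$, $r_{n,1}=1$ and $s_n=n+1$. As in (4.2), when $\beta_n\|B_0\|\le1$ the $n$th step acts on $H_j$ by
$$I+\vartheta_j(I-\beta_nB_0)J+O(\vartheta_j^2+\alpha_n),\tag{5.1}$$
with an absolute constant.

**Example 5.3.** *For general $B$, the boundary case $\beta_n^2=\alpha_n$ can diverge.* Let $B_0=\kappa(I+J)$, $\alpha_n=(n+2)^{-a}$ with $0<a<1$, $\beta_n=\sqrt{\alpha_n}$ and $\vartheta_j=j^{-a/2}$. On $H_j$, each step is multiplication by a complex number. For fixed $n$, this number tends to $1-\alpha_n>0$ as $j\to\infty$. By (5.1), for large $j$ the logarithm of the modulus of the product of the first $j$ steps is at least
$$\kappa\vartheta_j\sum_{n<j}\beta_n-c\Big(j\vartheta_j^2+\sum_{n<j}\alpha_n\Big)-c_\kappa\ \ge\ \Big(\frac\kappa2-c-\frac c{1-a}\Big)j^{1-a}-c_\kappa.$$
Here $c$ is absolute and $c_\kappa$ is independent of $j$. For large $\kappa$ this tends to infinity. By the uniform boundedness principle, some $x_0$ generates an unbounded sequence.

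**Example 5.4.** *For self-adjoint $B$, the condition $\beta_n\to0$ is not enough.* Let $B_0=\kappa\,\mathrm{diag}(3,1)$, $\alpha_n=1/(n+2)$ and $\vartheta_j=1/(j+j_0)$, where first $\kappa$ and then $j_0$ are chosen large. Let all planar components of $x_0$ be nonzero. We use only values of $\beta_n$ with $\beta_n\|B_0\|\le1/4$. Each planar step is then invertible, so the components stay nonzero.

In stage $j$, write $\vartheta=\vartheta_j$ and take $\beta_n=0$ until $\alpha_n\le\vartheta^2$. After that, let $\varphi_n$ be the argument of the component of $x_n$ in $H_j$. Take $\beta_n=\vartheta$ if $\sin2\varphi_n\ge1/2$, and $\beta_n=0$ otherwise.

By (5.1), each step increases the argument by an amount between $\vartheta/2$ and $2\vartheta$. It changes the logarithm of the norm of this component by $\kappa\beta_n\vartheta\sin2\varphi_n+O(\vartheta^2)$. A half-turn takes at most $2\pi/\vartheta+1$ steps, and at least $\pi/(6\vartheta)-2$ of them have $\sin2\varphi_n\ge1/2$. For large $\kappa$, each half-turn therefore multiplies the norm by at least a fixed factor greater than one. End the stage when the norm exceeds $j$. Then $\beta_n\to0$, while $\{x_n\}$ is unbounded.

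**Example 5.5.** *A nonvanishing relaxation changes the selected solution.* Let $H=C=\mathbb R^2$, let $P$ be the orthogonal projection onto $\Gamma=\{(t,t):t\in\mathbb R\}$, and let $T(s)=P+e^{-s}(I-P)$. Take $F_i=0$, $\psi_i=0$, $A=I$, $\gamma=1$, $f\equiv(1,0)$, $\epsilon_n=0$ and $B=\mathrm{diag}(1,\frac12)$, and assume (D1)–(D3).

For $\beta_n\equiv0$ the limit is $(\frac12,\frac12)$. For $\beta_n\equiv\frac12$, Theorem 4.1 applies with $L_n=L=\mathrm{diag}(\frac12,\frac14)$. The limit $(t,t)$ then satisfies $2(t-1)+\frac43t=0$, so it is $(\frac35,\frac35)$.
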